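# A Simpler Analysis of Top-Down Hierarchical Hub Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham, Delling, Goldberg, and Werneck showed that, for graphs with positive arc lengths and unique shortest paths, their two greedy vertex orderings for hub labeling can be computed in quadratic space and in the time of $O(n)$ runs of Dijkstra's algorithm. We give a simpler proof, in which one four-line depth-first search maintains all the counts that either ordering needs. Beyond the initial $n$ runs of Dijkstra's algorithm, it takes only $O(n^2)$ time.

## 1 Introduction

Distance queries in a large graph can often be answered quickly if the graph is preprocessed. A *hub labeling* [4] stores with each vertex its distances to and from some other vertices, called its hubs, so that any source and target have a common hub on the shortest path between them. In a *hierarchical* labeling the vertices are ranked, and no vertex has a hub of lower rank than its own.

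Abraham et al. [1] showed that every ranking has a smallest such labeling, its *canonical labeling* [1, Theorem 1]. What remains is to find a good ranking, and for this they proposed two greedy top-down algorithms, TDc and TDwc. Both repeatedly select a vertex that lies on many of the shortest paths not yet hit. There can be $\Theta(n^2)$ shortest paths with $\Theta(n^3)$ vertices in total, so the difficulty is to update the counts without walking along the paths. The main algorithmic theorem of their paper [1, Theorem 2] states that both algorithms can be implemented in $\Theta(n\,\mathrm{Dij}(G))$ time and $\Theta(n^2)$ space. Here $\mathrm{Dij}(G)$ is the cost of Dijkstra's algorithm, lengths are positive, and shortest paths are unique.

The proof in [1] maintains $n$ shortest path trees under subtree deletions. The counts of vertices that precede the selected vertex need a separate lemma and one more shortest path computation per iteration, and TDwc needs a second family of trees. Later work has bounded the approximation ratios of these orderings [2] and used sampling to order larger graphs [5]. We know of no simpler proof of the time bound than the original.

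In this paper we prove the same theorem with a single recursive procedure, which finds the paths through the selected vertex by extending them one vertex at a time. The representation of paths by their extensions, and its use to remove all paths through a vertex, are due to Demetrescu and Italiano [6]. Nasre et al. [7] generalized that method to maintain shortest path DAGs, from which betweenness centrality can then be computed. Counting paths by summing over subtrees is also standard [1, 3]. Our contribution is the observation that joins these ideas: *if the extensions are explored depth-first, the recursion stack lists the vertices of the current path*. One subtraction per call then updates all counts, on both sides of the selected vertex.

Section 2 gives definitions, and Section 3 contains the proof. Section 4 shows that the same search outputs the canonical labeling. It also includes the known three-line proof that this labeling is minimum, which we do not claim to simplify. Section 5 concludes.

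## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ vertices and positive arc lengths. As in [1], shortest paths are taken to be unique. If $t$ is reachable from $s$, we write $P_{st}$ for the shortest $s$–$t$ path; this includes the one-vertex path $P_{ss}$. Shortest paths are simple, and their subpaths are shortest paths. We charge $\mathrm{Dij}(G)=\Omega(n)$ time for a run of Dijkstra's algorithm, and measure space in words.

A *top-down* algorithm selects the vertices one by one, in decreasing order of rank. A shortest path is *covered* once one of its vertices has been selected. Let $U_w$ be the current set of uncovered shortest paths containing $w$. Let $s_w$ be the number of distinct first vertices of these paths, and $t_w$ the number of distinct last vertices. Among the unselected vertices,

- TDc selects a vertex $v$ that maximizes $|U_v|$;
- TDwc selects a vertex $v$ that maximizes $|U_v|/(s_v+t_v)$.

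Ties are broken arbitrarily. The denominator is positive because $P_{vv}\in U_v$ as long as $v$ is unselected.

## 3 Vertex Orderings

**Extensions.** We represent the path $P_{st}$ by cell $(s,t)$ of an $n\times n$ table. For each shortest path $P$ we store a list $\mathrm{Ext}(P)$. It holds the pairs $(Q,y)$ such that $Q$ is a shortest path obtained by adding the vertex $y$ at either end of $P$.

To build the lists, run Dijkstra's algorithm from every vertex $s$. When it scans $t\ne s$, record the next-to-last vertex $b$ and the second vertex $a$ of $P_{st}$. (The vertex $b$ is the parent of $t$. If $b=s$ then $a=t$, and otherwise $a$ is inherited from $b$.) Put $(P_{st},t)$ in $\mathrm{Ext}(P_{sb})$ and $(P_{st},s)$ in $\mathrm{Ext}(P_{at})$. This takes constant extra time per path, and the lists have at most $2n^2$ entries in total.

**The Search.** Each path has a mark, initially off, and each vertex $w$ has two counters, $c(w)$ and $e(w)$. To select a vertex $v$, we call $\mathrm{Cover}(P_{vv},v)$.

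```
Cover(P, x):
1   mark P;  decrement e(first vertex of P);  decrement e(last vertex of P)
2   k ← 1
3   for each (Q, y) in Ext(P):  if Q is unmarked then k ← k + Cover(Q, y)
4   c(x) ← c(x) − k;  return k
```

**Lemma 1.** *Suppose the marked paths are exactly the covered ones, and let $v$ be unselected. Then $\mathrm{Cover}(P_{vv},v)$ visits each path of $U_v$ once, visits no other path, and decreases $c(w)$ by $|U_v\cap U_w|$ for every vertex $w$. (The sets are those before $v$ is selected.)*

*Proof.* Every visited path contains $v$, is unmarked when it is reached, and is marked at once. Hence only paths of $U_v$ are visited, each at most once. Conversely, a path $Q\in U_v$ other than $P_{vv}$ has an endpoint different from $v$. Removing it leaves a shorter path in $U_v$, which is visited by induction. Line 3 then visits $Q$, unless the search has already done so.

When a path $Q$ is visited, the second arguments of the active calls, including the new one, are the vertices of $Q$, each occurring once. Indeed, the outermost call supplies $v$, and each nested call supplies the vertex it adds to the path. The value $k$ that a call subtracts is the number of paths visited while it is active, including its own. Thus $Q$ contributes one unit to the decrease of $c(w)$ if $w\in Q$, and nothing otherwise. □

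**Theorem 1.** *On a graph with positive arc lengths and unique shortest paths, each of TDc and TDwc can be implemented with $n$ runs of Dijkstra's algorithm and $O(n^2)$ additional time. The total is $\Theta(n\,\mathrm{Dij}(G))$ time and $\Theta(n^2)$ space.*

*Proof.* A vertex $s$ is the first vertex of a path in $U_w$ if and only if $P_{sw}$ exists and is uncovered: in one direction take a prefix, and in the other take $P_{sw}$ itself. So $s_w$ is the number of uncovered paths that end at $w$. By symmetry, $t_w$ is the number that start at $w$. By Lemma 1 and line 1, each selection therefore keeps the marks correct, decreases $c(w)$ exactly as much as $|U_w|$, and decreases $e(w)$ exactly as much as $s_w+t_w$.

To initialize the counters, set them to zero and make a dry run that selects all vertices in an arbitrary order. The quantities $|U_w|$ and $s_w+t_w$ drop to zero, so the counters end at the negatives of their initial values. Negate the counters, clear the marks, and start again with no vertex selected. From now on, between selections,

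$$c(w)=|U_w| \qquad\text{and}\qquad e(w)=s_w+t_w .$$

Either algorithm can thus find its next vertex by scanning the counters in $O(n)$ time.

The dry run and the real run each visit every path once and read every extension list once. Together with the $n$ scans, they take $O(n^2)$ time. The table and the lists occupy $\Theta(n^2)$ space, and the recursion has depth at most $n$. □

**Example.** Let $G$ be the directed path $u\to v\to w$, and select $v$ first. The search may visit $v$, $uv$, and $uvw$, and then back up and visit $vw$. These four calls subtract $4$ from $c(v)$, $2$ from $c(u)$, $1$ from $c(w)$, and $1$ from $c(w)$, respectively. Exploring $vw$ first changes the individual subtractions but not their totals.

**Comparison with the Original Proof.** The argument of [1] has four components:

1. a pass over $n$ out-trees that initializes the counts;
2. deletion, in each iteration, of the subtree below $v$ from every out-tree;
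3. a path update lemma for the ancestors of $v$, which shows that their paths to $v$ form an in-tree, builds this tree with Dijkstra's algorithm, and accumulates the deleted subtree sizes along it;
4. for TDwc, maintenance of $n$ in-trees as well.

The extension lists hold the same information as the out-trees and in-trees together, but we search them as one graph. The procedure Cover then does the work of all four components. In particular, Lemma 1 never asks whether $w$ comes before or after $v$, so the problem that the path update lemma solves does not arise. The work after the initial shortest path computations also falls from $O(n\,\mathrm{Dij}(G))$ to $O(n^2)$.

## 4 Canonical Labelings

A *hub labeling* gives each vertex $v$ two sets of hubs, $L_f(v)$ and $L_b(v)$, stored with their distances from and to $v$, respectively. For every shortest path $P_{st}$, some vertex of $L_f(s)\cap L_b(t)$ must lie on $P_{st}$. The labeling *respects* a ranking $r$ if $r(h)\ge r(v)$ for every vertex $v$ and every hub $h$ of $v$.

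The *canonical labeling* of $r$ puts the highest-ranked vertex of each $P_{st}$ in $L_f(s)$ and in $L_b(t)$, and contains nothing else. By construction, it is a hub labeling that respects $r$. The following statement and its proof are from [1]; see also [2, Theorem 2.2].

**Theorem 2.** *With positive arc lengths and unique shortest paths, every hub labeling that respects $r$ contains the canonical labeling of $r$.*

*Proof.* Let $v$ be the highest-ranked vertex of $P_{st}$. The given labeling has a hub $h\in L_f(s)\cap L_b(v)$ on the prefix $P_{sv}$. We have $r(h)\le r(v)$ because $h\in P_{st}$, and $r(h)\ge r(v)$ because $h\in L_b(v)$. So $v=h\in L_f(s)$, and symmetrically $v\in L_b(t)$. □

The search of Section 3 produces this labeling along with the ordering. The highest-ranked vertex $v$ of $P_{st}$ is also highest on $P_{sv}$ and on $P_{vt}$. Hence the canonical $L_f(s)$ consists of the vertices $v$ that are highest on $P_{sv}$, and similarly for $L_b(t)$. By Lemma 1, the paths visited when $v$ is selected are exactly those on which $v$ is highest. In the real run, while selecting $v$, we therefore add $v$ to $L_f(s)$ on visiting $P_{sv}$, and to $L_b(t)$ on visiting $P_{vt}$. If the table also stores the distances, this costs constant time per visit, and the bounds of Theorem 1 are unchanged.

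## 5 Conclusion

Once the unique shortest paths are known, one depth-first search per vertex, after a dry run, yields either top-down ordering and its minimum labeling in quadratic time. Our gain is in the proof and in the asymptotic cost of the updates, and we make no experimental claims. The implementation in [1] stores only a few bits per vertex pair on graphs of small degree, whereas the extension lists take a few words. A natural question is whether an equally simple argument handles the variant of [2], in which ties are left unbroken and a pair is covered as soon as any one of its shortest paths is hit.
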